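\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\la{\lambda}
\def\hla{\widehat\lambda}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp lower bounds for the distance from Ritz spaces of\\ randomized block Lanczos to $\Lambda$-admissible subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
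\maketitle

\begin{abstract}
Let the $h$-th eigenvalue of a real symmetric matrix lie in a cluster of $m$ eigenvalues, with spread at most $\delta$ and fixed gaps on both sides. Arrieta Zuccalli and Massey showed that block Krylov spaces approach the associated class of $\Lambda$-admissible subspaces exponentially fast, whatever the inner structure of the cluster. We prove that this does not extend to the Ritz spaces extracted from them. We work in exact arithmetic, with a Gaussian starting block of $r\geq h$ columns. Let $\eps_q$ be the Chebyshev error after $q$ steps. For fixed $m$, the worst-case distance from the Ritz space to the class has exact order $\eps_q^{1/(2\lceil m/r\rceil-1)}$, in dimensions ranging from quadratic to exponential in $q$. For $m\geq q^3$, small $\delta$, dimension at least about $2m$ and $q$ above a logarithmic threshold, the exact order is $\sqrt\delta\,\log(1/\delta)\log(m)/q$, so no exponential rate survives. For a model family of matrices we also find the distance step by step, up to constants: it rises from $\delta$ to $\sqrt\delta$ and falls back $\lceil m/r\rceil-1$ times before its final decay.
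\end{abstract}

\section{Introduction}

A Krylov eigensolver for a symmetric matrix $A\in\R^{n\times n}$ with eigenvalues $\la_1\geq\ldots\geq\la_n$ has two stages. It first builds the space $\cK_q$ spanned by the columns of $W,AW,\ldots,A^qW$, for a starting block $W\in\R^{n\times r}$. It then applies the Rayleigh-Ritz method and returns the span $\cV_q\subset\cK_q$ of the $h$ leading Ritz vectors. If $\la_h$ is well separated from $\la_{h+1}$, the second stage costs only a constant factor in the angle to the dominant eigenspace $\cX_h$, so it suffices to analyze the first (see \cite{JS,Saad}).

Arrieta Zuccalli and Massey \cite{AM} proposed a way to measure progress when this separation is missing. Suppose that $j<h<k$, and that $\la_{j+1},\ldots,\la_k$ form a cluster of spread at most $\delta$, at distance at least $\gamma$ from the other eigenvalues. They call an $h$-dimensional subspace $\cS$ \emph{$\Lambda$-admissible} if $\cX_j\subset\cS\subset\cX_k$, and they study the angular distance $d(\cT)$ from a subspace $\cT$ to this class. They prove that $d(\cK_q)$ decays exponentially, even if $h\leq r<k$, at a rate that requires no gap inside the cluster \cite[Theorem 4.4 and Remark 4.6]{AM}. For Ritz spaces they prove a bound in terms of residuals \cite[Theorem 4.8]{AM}, and they observe that it can level off near $\delta/\gamma$. In their experiments, however, the distance from the Ritz space to the class decays exponentially, including the runs of subspace iteration in which the residual bound has stalled.

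This suggests two improvements: that the estimate for $d(\cK_q)$ should hold for $d(\cV_q)$ as well, and that the threshold $\delta/\gamma$ should disappear under a finer analysis. We show that both fail for Krylov spaces, and we determine by how much.

To describe the results, take $W$ Gaussian with $r\geq h$. Normalize $A$ so that $\la_{k+1},\ldots,\la_n\in[-1,1]$ and the cluster lies in $[a,a+\delta]$, where $a=1+\gamma$. Keep $j,h,r,\gamma$ and a bound for $\|A\|_2$ fixed, and set
\[
\eps_q=\frac{\sqrt n}{T_q(a)}\,,\qquad s=\Big\lceil\frac{k-j}{r}\Big\rceil\,,
\]
where $T_q$ is the Chebyshev polynomial of the first kind. The following statements hold up to constant factors, with any prescribed probability less than one.

Our first result concerns a small cluster of distinct eigenvalues with fixed size and shape, the lower eigenvalues being Chebyshev nodes. It gives $d(\cV_q)$ at all steps $q\lesssim\min\{1/\delta,\sqrt n\}$. While $d(\cK_q)$ decays like $\eps_q$, the distance $d(\cV_q)$ follows it only down to $\delta$. It then climbs to $\sqrt\delta$ and returns to $\delta$, and it does so $s-1$ times. Throughout these oscillations the residual bound of \cite{AM} is sharp.

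Our second result is that, for fixed $k$ and $q^2\lesssim n\leq T_q(a)$, the worst case of $d(\cV_q)$ over all spectra is
\[
\eps_q^{\,1/(2s-1)}\,.
\]
So a cluster with just one eigenvalue more than the block size divides the guaranteed exponential rate by three. Our third result treats large clusters. If $\delta$ is small, $q^3\leq k\leq n/2$ and $q\gtrsim\log n+\log(1/\delta)\log k$, then the worst case is
\[
\sqrt\delta\;\frac{\log(1/\delta)\,\log k}{q}\,,
\]
although $d(\cK_q)$ is still exponentially small.

The underlying phenomenon is classical. A Ritz value may stagnate between two close eigenvalues until the process tells them apart; this was analyzed by van der Sluis and van der Vorst \cite{SV} and by Parlett \cite{Pa}. What we determine is the sharp order of its effect on a distance that ignores all rotations inside the cluster. For $j=0$ and $h=1$ that distance is the error measure of Allen-Zhu and Li \cite{AL}, who control it with a shift-and-invert power method.

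The cluster bounds of Li and Zhang \cite{LZ} for block Lanczos need a block as large as the cluster. Smaller random blocks are studied in \cite{MMM,CEMMR,Sh}, and the sharp gap dependence is due to Kressner and Shao \cite{KS}. For $j=0$ and $k=rs$, their result bounds the angle between $\cX_k$ and $\cK_q$ by $C\eps_q\,g^{-(s-1)}$, where $g=\min_{i\leq k-r}(\la_i-\la_{i+r})$, and they show that the exponent $s-1$ is optimal. This matches the final decay in our first result. It does not describe the oscillations, and it gives no bound that is uniform over clusters, since $g$ may vanish. We borrow their determinant expansion for one of our upper bounds. Finally, the gap-free estimates of order $(\log n/q)^2$ for Ritz values \cite{KW,MM} lead to $d(\cV_q)\lesssim\log n/q$. Lower bounds for Ritz value errors, such as those in \cite{Ur}, do not by themselves bound $d(\cV_q)$ from below, because a $\Lambda$-admissible subspace can have inexact Ritz values.

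Section \ref{sec prelim} fixes the notation. Section \ref{sec main} states the three theorems, Section \ref{sec exa} illustrates them, and Section \ref{sec proofs} contains the proofs.

\section{Preliminaries}\label{sec prelim}

\subsection{General notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The range and the pseudo-inverse of a matrix $B$ are $R(B)$ and $B^\dagger$, and $P_\cT$ is the orthogonal projection onto $\cT$. We will use that
\[
T_l\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac{\zeta^l+\zeta^{-l}}2\qquad\text{and}\qquad T_l(x)<T_{l+1}(x)\leq 2x\,T_l(x)\quad(x>1)\,.
\]

\subsection{$\Lambda$-admissible subspaces and Ritz spaces}

Let $x_1,\ldots,x_n$ be orthonormal eigenvectors of $A$ for $\la_1\geq\ldots\geq\la_n$, and let $\cX_l$ be the span of the first $l$ of them. Assume that $0\leq j<h<k<n$, that $\la_k>\la_{k+1}$, and that $\la_j>\la_{j+1}$ if $j\geq1$. For $\dim\cT\geq h$ we set
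\[
d(\cT)=\min\big\{\|(I-P_\cT)P_\cS\|_2\ :\ \dim\cS=h\,,\ \cX_j\subset\cS\subset\cX_k\big\}\,.
\]
This is the distance $d(\Lambda\text{-adm}_h(A),\cT)$ of \cite{AM} for the spectral norm. It does not increase when $\cT$ is enlarged. If $\dim\cV=h$, then \cite[Theorem 4.2 and Remark 4.3]{AM} give
\begin{equation}\label{eq AM}
\|(I-P_{\cX_k})P_\cV\|_2\ \leq\ d(\cV)\ \leq\ \|(I-P_\cV)P_{\cX_j}\|_2+\|(I-P_{\cX_k})P_\cV\|_2\,.
\end{equation}
The upper bound is proved there when the last norm is less than $1$, and it is trivial otherwise.

A unit vector $y\in\cK_q=R([W\ AW\ \cdots\ A^qW])$ is a Ritz vector with Ritz value $\hla$ if
\begin{equation}\label{eq gal}
\langle(A-\hla I)y,v\rangle=0\quad\text{for all }v\in\cK_q\,.
\end{equation}
The Ritz values are ordered as $\hla_1\geq\hla_2\geq\ldots$, so that $\hla_i\leq\la_i$. A \emph{Ritz space} of $\cK_q$ is the span of any $h$ orthonormal Ritz vectors. We denote by $\cV_q$ a Ritz space for $\hla_1,\ldots,\hla_h$, with ties resolved arbitrarily.

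\section{Main results}\label{sec main}

The three theorems share the following setting.

\begin{nota}\label{nota}
We fix integers $0\leq j<h\leq r$ and real numbers $\gamma>0$, $M\geq1+3\gamma$ and $0<\beta<1$. We put $a=1+\gamma$.

\smallskip\noindent 1. For $h<k<n$ and $0<\delta\leq\gamma$, let $\cA(n,k,\delta)$ be the set of symmetric $A\in\R^{n\times n}$ with
\[
\la_1,\ldots,\la_j\in[a+2\gamma,M]\,,\qquad\la_{j+1},\ldots,\la_k\in[a,a+\delta]\,,\qquad\la_{k+1},\ldots,\la_n\in[-1,1]\,.
\]
Both enveloping gaps are then at least $\gamma$.

\smallskip\noindent 2. We set $m=k-j$, $s=\lceil m/r\rceil$ and $\eps_q=\sqrt n/T_q(a)$.

\smallskip\noindent 3. The matrix $A$ is deterministic, and $W\in\R^{n\times r}$ has independent standard Gaussian entries.

\smallskip\noindent 4. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $j,h,r,\gamma,M,\beta$ and on the data declared fixed in each theorem. They never depend on $n$, $q$ or $\delta$.
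\end{nota}

Replacing $A$ by $A+2I$ changes neither $\cK_q$, nor $\cV_q$, nor $d$. Hence all our examples can be made positive definite.

\subsection{The distance at each step for a model cluster}

Define a continuous function on $[0,\infty)$ by
\[
f_s(t)=\begin{cases}t&\text{if }0\leq t\leq1\,,\\ 1-\dist(t,\mathbb Z)&\text{if }1\leq t\leq s\,,\\ t-s+1&\text{if }t\geq s\,.\end{cases}
\]

\begin{teo}\label{teo saw}
Consider Notation \ref{nota}. Fix $k>h$ and numbers $1\geq\xi_1>\ldots>\xi_m\geq0$. There are $c,C$ with the following property. Let $0<\delta\leq c$, let $Q$ be an integer with $1\leq Q\leq1/\delta$, and let $n\geq CQ^2$. Let $A\in\cA(n,k,\delta)$ be such that $\la_{j+i}=a+\delta\xi_i$ for $1\leq i\leq m$ and $\la_{k+1},\ldots,\la_n$ are the zeros of $T_{n-k}$.

Then, with probability at least $1-\beta$, for all $q\leq Q$ with $\eps_q\leq1$ we have
\[
c\,\eps_q\leq d(\cK_q)\leq C\,\eps_q\qquad\text{and}\qquad c\,\delta^{f_s(t)}\leq d(\cV_q)\leq C\,\delta^{f_s(t)}\,,
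\]
where $t$ is defined by $\eps_q=\delta^t$. On the same event, $d(\cV)\geq c\,\delta^{f_s(t)}$ for every Ritz space $\cV$ of $\cK_q$.
\end{teo}
\begin{proof}
See Section \ref{sec proof saw}.
\end{proof}

\begin{rem}[The oscillations]
The distance $d(\cV_q)$ has order $\delta$ at $t=1,2,\ldots,s$ and order $\sqrt\delta$ at $t=\frac32,\ldots,s-\frac12$. Since $1<\eps_q/\eps_{q+1}\leq2a$, the iteration passes within a constant factor of each of these extremes. The hypotheses leave room for all of them: for small $\delta$, take $Q=\lceil\log^2(1/\delta)\rceil$ and $n=\lceil CQ^2\rceil$. By the last assertion of the theorem, no other selection of Ritz vectors avoids the peaks.
\end{rem}

\begin{rem}[The residual bound is sharp]
Let $\varrho_q=\|(I-P_{\cV_q})AP_{\cV_q}\|_2$. In the setting of Theorem \ref{teo saw}, the gaps in the first estimate of \cite[Theorem 4.8]{AM} are at least $\gamma/2$ once $\eps_q\leq c$ (see Eq. \eqref{eq ritzval} below). The right-hand side of that estimate is then at most $4\varrho_q/\gamma$. A $\Lambda$-admissible subspace has residual at most $\delta$ \cite[Remark 3.5]{AM}, and comparing $\cV_q$ with the nearest one gives $\varrho_q\leq\delta+2M\,d(\cV_q)$. Since $f_s\leq1$ on $[0,s]$, we obtain
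\[
d(\cV_q)\ \leq\ 4\varrho_q/\gamma\ \leq\ C\,d(\cV_q)\qquad\text{whenever }q\leq Q\text{ and }\delta^s\leq\eps_q\leq c\,.
\]
In this range the residual bound stays above order $\delta$ because the true distance does.
\end{rem}

\subsection{The worst case for clusters of fixed size}

The last peak in Theorem \ref{teo saw} has height $\sqrt\delta$ and occurs when $\eps_q=\delta^{s-1/2}$. The next result shows that no spectrum is worse, even if the cluster has repeated eigenvalues or gaps on many different scales.

\begin{teo}\label{teo fixed}
Consider Notation \ref{nota} and fix $k>h$. There are $c,C$ such that:
\begin{enumerate}
\item For each $n>k$, $A\in\cA(n,k,\gamma)$ and $q\geq0$, with probability at least $1-\beta$,
\[
d(\cK_q)\leq C\,\eps_q\qquad\text{and}\qquad d(\cV_q)\leq C\,\eps_q^{\,1/(2s-1)}\,.
\]
\item If $q\geq C$ and $Cq^2\leq n\leq T_q(a)$, there is $A\in\cA(n,k,\gamma)$ such that, with probability at least $1-\beta$, every Ritz space $\cV$ of $\cK_q$ satisfies
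\[
d(\cV)\geq c\,\eps_q^{\,1/(2s-1)}\,.
\]
\item For $q$ and $n$ as in item 2, there is $A\in\cA(n,k,\gamma)$ such that, with probability at least $1-\beta$, every Ritz space $\cV$ of any of $\cK_0,\ldots,\cK_q$ satisfies $d(\cV)\geq c\,\eps_q^{\,1/s}$.
\end{enumerate}
\end{teo}
\begin{proof}
See Section \ref{sec proof fixed}.
\end{proof}

Thus the Chebyshev rate passes from $\cK_q$ to $\cV_q$, uniformly in $A$, if and only if $r\geq k-j$. When $r<k-j$, item 3 shows that returning the best Ritz space seen so far does not restore it. The examples in items 2 and 3 have a spread that is exponentially small in $q$, so assuming that the cluster is very tight does not help either.

\subsection{The worst case for large clusters}

The exponent in Theorem \ref{teo fixed} tends to zero as the cluster grows. The next theorem gives the rate that remains. Its constants do not depend on $k$.

\begin{teo}\label{teo large}
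Consider Notation \ref{nota} and let $\rho=(a+\gamma)/(a+2\gamma)<1$. There are $c,C$ with the following property. Assume that $k>h$ and
\begin{equation}\label{eq hyp}
0<\delta\leq c\,,\qquad q^3\leq k\leq n/2\,,\qquad q\geq C\big(\log n+\log(1/\delta)\log k\big)\,,
\end{equation}
and set $\omega=\sqrt\delta\,\log(1/\delta)\log(k)/q$. Then:
\begin{enumerate}
\item For each $A\in\cA(n,k,\delta)$, with probability at least $1-\beta$,
\[
d(\cK_q)\leq C\sqrt n\,\rho^q\qquad\text{and}\qquad d(\cV_q)\leq C\,\omega\,.
\]
\item There is $A\in\cA(n,k,\delta)$ such that $d(\cV_q)\geq c\,\omega$ with probability at least $1-\beta$.
\end{enumerate}
\end{teo}
\begin{proof}
See Section \ref{sec proof large}.
\end{proof}

\begin{rem}[Scope of the results]
The upper bounds for $d(\cK_q)$ are variants of \cite[Theorem 4.4]{AM}, included for comparison. The matrices in the lower bounds of Theorems \ref{teo fixed} and \ref{teo large} depend on $q$, but not on $W$. Some such dependence is unavoidable, since the Krylov spaces of a fixed matrix eventually stop growing. We do not track the dependence on $\gamma$, nor the dependence on $k$ in Theorem \ref{teo fixed}. In particular, we leave open the exact order when $k$ is unbounded but smaller than $q^3$. We also do not claim that the exponent $1/s$ in item 3 of Theorem \ref{teo fixed} is optimal.
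\end{rem}

\section{Examples}\label{sec exa}

\begin{exa}[The power method can beat Lanczos]
Take $j=0$, $h=r=1$, $k=2$ and $\gamma=1$, so that $a=2$ and $s=2$. Here $d$ is the sine of the angle between a vector and the plane $\cX_2$. Let $q$ be large, let $n=\lceil Cq^2\rceil$, and let $A$ be given by item 2 of Theorem \ref{teo fixed}. With probability at least $1-2\beta$,
\[
d(R(A^qW))\leq C\,q\,2^{-q}\qquad\text{while}\qquad d(\cV_q)\geq c\,(2+\sqrt3)^{-q/3}\geq c\,(1.56)^{-q}\,.
\]
The first inequality is the usual estimate for the power method. The Ritz vector has the largest Rayleigh quotient in $\cK_q$, yet its distance to $\cX_2$ is exponentially larger than that of $A^qW\in\cK_q$.
\end{exa}

\begin{exa}[The parameters of \cite{AM}]
The experiments in \cite[Section 5]{AM} use $j=5$, $h=10$, $r=20$ and $k=30$, so that $s=2$. For these indices the worst case of $d(\cV_q)$ has order $\eps_q^{1/3}$. It has order $\eps_q^{1/5}$ for $r=10$ and order $\eps_q$ for $r=25$. This is consistent with the exponential decay reported there for particular matrices.
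\end{exa}

\begin{exa}[Fixed gaps and fixed spread]
Fix a small $\delta$, and take $k=q^3$ and $n=2k$. Then Eq. \eqref{eq hyp} holds for large $q$. For the matrices in item 2 of Theorem \ref{teo large} we have $d(\cK_q)\leq Cq^{3/2}\rho^q$, whereas $d(\cV_q)$ has order $\log(q)/q$.
\end{exa}

\section{Proofs of the main results}\label{sec proofs}

The law of $W$ is orthogonally invariant, so we assume that $A$ is diagonal and that $x_1,\ldots,x_n$ is the canonical basis. We denote the entries of $y\in\R^n$ by $y(i)$, and we split
\[
y=(y_+,y_0,y_-)\in\R^j\times\R^m\times\R^{n-k}\,.
\]
The corresponding row blocks of $W$ are $W_+,W_0,W_-$, and its rows are $w_1^T,\ldots,w_n^T$. When $j=0$, everything that refers to the first block is omitted. For a polynomial $p$ with coefficients in $\R^r$ we set
\[
[p]=\big(w_i^Tp(\la_i)\big)_{i=1}^n\,,\qquad\text{so that}\qquad\cK_q=\{[p]:\ \deg p\leq q\}\,.
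\]

The first $h$ rows of $W$ are almost surely independent. Together with Markov's inequality, this shows that for a constant $C$ independent of $k$ and $n$ the following event $\Omega$ has probability at least $1-\beta/2$: there are $b_1,\ldots,b_h\in\R^r$ with $(w_i^Tb_u)_{i,u\leq h}=I$, and
\[
\max_{u\leq h}\|b_u\|\leq C\,,\qquad\|w_{j+1}\|\leq C\,,\qquad\sum_{i\leq k}\|w_i\|^2\leq Ck\,,\qquad\sum_{i\leq n}\|w_i\|^2\leq Cn\,.
\]

We begin with two deterministic lemmas for $A\in\cA(n,k,\delta)$. Both are standard variational arguments.

\begin{lem}\label{lem trace}
Let $\cV'\subset\cV_q$ be the span of the first $j$ Ritz vectors. Then
\[
\|(I-P_{\cV'})P_{\cX_j}\|_2^2\leq\frac1\gamma\sum_{i\leq j}(\la_i-\hla_i)\qquad\text{and}\qquad d(\cV_q)^2\leq\frac2\gamma\sum_{i\leq h}(\la_i-\hla_i)\,.
\]
\end{lem}
\begin{proof}
Let $P$ be the projection onto the span of the first $l$ Ritz vectors, and let $\pi_i=\|Px_i\|^2\in[0,1]$. We have $\sum_i\pi_i=l$ and $\sum_i\la_i\pi_i=\sum_{i\leq l}\hla_i$. Therefore
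\[
\sum_{i\leq l}(\la_i-\hla_i)=\sum_{i\leq l}(\la_i-\la_{l+1})(1-\pi_i)+\sum_{i>l}(\la_{l+1}-\la_i)\pi_i\,,
\]
and all terms on the right are non-negative. For $l=j$ their sum is at least $\gamma\|(I-P)P_{\cX_j}\|_F^2$. For $l=h$ the eigenvalue $\la_{h+1}$ lies in the cluster, so the sum is at least $\gamma\|(I-P)P_{\cX_j}\|_F^2+\gamma\|(I-P_{\cX_k})P\|_F^2$. Now apply Eq. \eqref{eq AM}.
\end{proof}

\begin{lem}\label{lem test}
Let $l\leq h$, and let $y^1,\ldots,y^l\in\cK_q$ satisfy $(y^u(i))_{i,u\leq l}=I$. For $\tau\geq0$ put
\[
\loss_\tau(y^u)=\sum_{i=1}^n\max\{\la_u-\tau-\la_i\,,\,0\}\;y^u(i)^2\,.
\]
\begin{enumerate}
\item For $i\leq l$ we have $\la_i-\hla_i\leq\tau+\sum_{u\leq l}\loss_\tau(y^u)$.
\item If $l=h$, then $d(\cK_q)^2\leq\sum_{u\leq j}\|y^u-x_u\|^2+\sum_{j<u\leq h}\|y^u_-\|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $B$ be the positive part of $(\la_i-\tau)I-A$, so that $A\geq(\la_i-\tau)I-B$. A unit vector $y=\sum_{u\leq i}\alpha_uy^u$ has $\sum\alpha_u^2\leq1$, because the $\alpha_u$ are its first entries. By the Cauchy-Schwarz inequality and $\la_i\leq\la_u$,
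\[
\langle By,y\rangle\leq\sum_{u\leq i}\langle By^u,y^u\rangle\leq\sum_{u\leq i}\loss_\tau(y^u)\,.
\]
The min-max principle gives item 1.

For item 2, the vectors $x_1,\ldots,x_j,P_{\cX_k}y^{j+1},\ldots,P_{\cX_k}y^h$ span a $\Lambda$-admissible subspace. A unit vector in it again has coefficients with $\sum\alpha_u^2\leq1$. Compare it with $\sum\alpha_uy^u\in\cK_q$ and use the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{teo saw}}\label{sec proof saw}

Let $D=\diag(\xi_1,\ldots,\xi_m)$. We take $\delta\leq\min\{\gamma/4,1/2\}$. We take $n$ so large that $N:=n-k\geq n/2$, $N>Q$ and $\sqrt n>T_m(a)$. In particular, $\eps_q\leq1$ implies $q>m$. Randomness enters only through two events.

\smallskip\noindent\textbf{The event for $W_-$.} Let $\widetilde T_0=1$ and $\widetilde T_l=\sqrt2\,T_l$ for $l\geq1$. The polynomials $\widetilde T_0,\ldots,\widetilde T_Q$ are orthonormal for the uniform probability on the zeros of $T_N$. Put $z_i=w_i\otimes(\widetilde T_l(\la_i))_{l=0}^Q$. Then $G=N^{-1}\sum_{i>k}z_iz_i^T$ has mean $I$, and by independence
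\[
\E\|G-I\|_F^2\leq N^{-2}\sum_{i>k}\E\|z_i\|^4\leq r(r+2)(2Q+1)^2/N\,.
\]
As $n\geq CQ^2$, we have $\|G-I\|_2\leq1/2$ with probability at least $1-\beta/2$. On this event every $p=\sum_{l\leq Q}v_l\widetilde T_l$, with $v_l\in\R^r$, satisfies
\begin{equation}\label{eq frame}
\frac n4\sum_l\|v_l\|^2\ \leq\ \|[p]_-\|^2\ \leq\ 2n\sum_l\|v_l\|^2\ \leq\ 2n\max_{[-1,1]}\|p\|^2\,.
\end{equation}

\smallskip\noindent\textbf{The event for $W_+$ and $W_0$.} For $U\in\R^{m\times r}$ let $G_\ell(U)=[U\ DU\ \cdots\ D^\ell U]$. Call $U$ \emph{generic} if, for each $0\leq\ell\leq s-1$, any $\min\{m,r(\ell+1)\}$ rows of $G_\ell(U)$ are linearly independent.

Each of these finitely many conditions holds for some $U$. Indeed, split the given rows into $r$ groups of size at most $\ell+1$, and let the rows of $U$ in the $i$-th group equal the $i$-th canonical vector of $\R^r$. The given rows of $G_\ell(U)$ then form a direct sum of Vandermonde matrices with distinct nodes. Hence the generic matrices form an open set whose complement lies in the zero set of a non-zero polynomial. The set of generic matrices is also invariant under left multiplication by invertible diagonal matrices.

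Choose a compact set of pairs $(W_+,W_0)$, with $W_+$ of rank $j$ and $W_0$ generic, that has Gaussian measure at least $1-\beta/2$. It depends only on the fixed data. From now on we assume that $(W_+,W_0)$ lies in this set and that Eq. \eqref{eq frame} holds.

\smallskip
Fix $q\leq Q$ with $\eps:=\eps_q=\delta^t\leq1$. Put
\[
\phi(x)=\frac{T_{q-m}(x)}{T_{q-m}(a)}\,,\qquad U=\phi(aI+\delta D)\,W_0\,.
\]
The zeros of $\phi$ lie in $[-1,1]$, so $1\leq\phi(a+\delta\xi_i)\leq(1+\delta/\gamma)^q\leq e^{1/\gamma}$. Thus $U$ lies in a compact set of generic matrices that does not depend on $q$, $n$ or $\delta$. It follows that $\|U\|_2$, $\|G_\ell(U)^\dagger\|_2$, $\|W_+\|_2$ and $\|W_+^\dagger\|_2$ are at most $C$. Define $\cE_\ell=R(G_\ell(U))$, so that
\[
\{0\}=:\cE_{-1}\subset\cE_0\subset\ldots\subset\cE_{s-1}=\R^m\qquad\text{and}\qquad D\,\cE_{\ell-1}\subset\cE_\ell\,.
\]
There is a constant $0<\kappa\leq1$ such that
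\begin{equation}\label{eq kappa}
\|(D-\xi I)z\|\geq\kappa\,(1+|\xi|)\,\|z\|\qquad\text{for all }z\in\cE_{s-2}\,,\ \xi\in\R\,.
\end{equation}
This is trivial if $s=1$ or $|\xi|\geq3$. Otherwise, genericity and $r(s-1)\leq m-1$ show that $G_{s-2}(U)v$ has at least two non-zero entries for every unit vector $v$. So it is not an eigenvector of $D$, and Eq. \eqref{eq kappa} follows by compactness in $(U,v,\xi)$.

The next lemma is the main tool. It says that a vector of $\cK_q$ can reach the directions of $\cE_\ell$ outside $\cE_{\ell-1}$ only at the price of a component of size $\eps\,\delta^{-\ell}$ outside $\cX_k$, and that this price is enough.

\begin{lem}\label{lem cost}
Let $0\leq\ell\leq s-1$ and $e_\ell=\eps\,\delta^{-\ell}$.
\begin{enumerate}
\item Every $y\in\cK_q$ satisfies $e_\ell\,\dist(y_0,\cE_{\ell-1})\leq C\|y_-\|$.
\item There is a linear map $H_\ell:\R^j\times\cE_\ell\to\cK_q$ such that $y=H_\ell(v,z)$ satisfies $y_+=v$, $y_0=z$ and $\|y_-\|\leq Ce_\ell\|(v,z)\|$.
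\end{enumerate}
\end{lem}
\begin{proof}
1. Let $y=[p]$ with $p=\sum_{l\leq q}v_l\widetilde T_l$. Each point of the complex disc $|x-a|\leq\gamma/2$ can be written as $x=(\zeta+\zeta^{-1})/2$ with $1+\gamma/2\leq|\zeta|\leq C$. Hence $c|\zeta|^l\leq|T_l(x)|\leq|\zeta|^l$ for all $l\geq0$. By the Cauchy-Schwarz inequality and Eq. \eqref{eq frame},
\[
\|p(x)\|\leq C|\zeta|^q\Big(\sum_l\|v_l\|^2\Big)^{1/2}\leq C|\zeta|^q\,\frac{\|y_-\|}{\sqrt n}\,.
\]
So $F=p/\phi$ is holomorphic on the disc, and there $\|F\|\leq C\,T_{q-m}(a)\|y_-\|/\sqrt n\leq C\|y_-\|/\eps$.

Let $g$ be the Taylor polynomial of degree $\ell-1$ of $\xi\mapsto F(a+\delta\xi)$ at $0$, with $g=0$ if $\ell=0$. Since $\delta\leq\gamma/4$, Cauchy's estimates give
\[
\|F(a+\delta\xi)-g(\xi)\|\leq C\,\delta^\ell\,\|y_-\|/\eps\qquad(0\leq\xi\leq1)\,.
\]
If $u_i^T$ is the $i$-th row of $U$, then $y_0=(u_i^TF(a+\delta\xi_i))_i$, while $(u_i^Tg(\xi_i))_i\in\cE_{\ell-1}$. This proves item 1.

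2. Let $g$ be the polynomial of degree at most $\ell$ with coefficient vector $G_\ell(U)^\dagger z$, so that $u_i^Tg(\xi_i)=z(i)$. Let $\psi(x)=\prod_{j<i\leq k}(x-\la_i)$, and for $b\in\R^r$ consider
\[
p(x)=\phi(x)\Big(g\Big(\frac{x-a}\delta\Big)+\psi(x)\,b\Big)\,.
\]
Then $\deg p\leq q$ and $[p]_0=z$. We get $[p]_+=v$ by choosing
\[
b=W_+^\dagger\left(\frac{v(i)/\phi(\la_i)-w_i^Tg\big((\la_i-a)/\delta\big)}{\psi(\la_i)}\right)_{i\leq j}\,,
\]
which is linear in $(v,z)$. For $i\leq j$ we have $\phi(\la_i)\geq1$ and $\psi(\la_i)\geq\gamma^m$, so $\|b\|\leq C\delta^{-\ell}\|(v,z)\|$. On $[-1,1]$ we have $|\phi|\leq(2a)^m/T_q(a)$. Now Eq. \eqref{eq frame} gives the bound for $H_\ell(v,z)=[p]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo saw}]
We will use that $\eps\leq\delta^{f_s(t)}\leq1$ and that, for $s\geq2$ and $t\geq1$,
\begin{equation}\label{eq min}
\delta^{f_s(t)}=\min\{e_\ell\,,\,\delta/e_\ell\}\qquad\text{with}\quad\ell=\min\{\lfloor t\rfloor,s-1\}\,.
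\end{equation}

\noindent\textbf{The Krylov space.} Since $\dim\cE_0=\min\{m,r\}\geq h-j$, there is a subspace $\cZ\subset\cE_0$ of dimension $h-j$. The subspace $\R^j\times\cZ\times\{0\}$ is $\Lambda$-admissible, and the map $H_0$ shows that $d(\cK_q)\leq C\eps$.

Conversely, any $\Lambda$-admissible subspace contains a unit vector $v=(0,z,0)$. Let $y=P_{\cK_q}v$. If $\|v-y\|<1/2$, then $\|y_0\|\geq1/2$, and item 1 of Lemma \ref{lem cost} gives $\|v-y\|\geq\|y_-\|\geq c\eps$. Hence $d(\cK_q)\geq c\eps$.

\smallskip\noindent\textbf{The lower bound for Ritz spaces.} Let $\cV$ be spanned by orthonormal Ritz vectors $y^1,\ldots,y^h$. By Eq. \eqref{eq AM}, $d(\cV)\geq\|y^i_-\|$ for all $i$. We may assume that $d(\cV)^2\leq1/(2h)$. Since $\sum_i\|y^i_+\|^2\leq j$, we get $\sum_i\|y^i_0\|^2\geq h-j-\frac12\geq\frac12$. So one of these vectors, call it $y$, has $\|y_0\|\geq c_0:=(2h)^{-1/2}$. It suffices to show that $\|y_-\|\geq c\,\delta^{f_s(t)}$.

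If $t\leq1$ or $s=1$, this is item 1 of Lemma \ref{lem cost} with $\ell=0$. Otherwise take $\ell$ as in Eq. \eqref{eq min}, and let $z=P_{\cE_{\ell-1}}y_0$. If $\|y_0-z\|\geq\kappa c_0/4$, the same item gives $\|y_-\|\geq ce_\ell$.

Suppose now that $\|y_0-z\|<\kappa c_0/4$, so that $\|z\|\geq c_0/2$. Write the Ritz value of $y$ as $a+\delta\xi$, and let $u=(D-\xi I)z\in\cE_\ell$. By Eq. \eqref{eq kappa},
\[
\|u\|\geq\kappa(1+|\xi|)\,c_0/2\,,\qquad\text{and hence}\qquad\|(D-\xi I)(y_0-z)\|\leq\|u\|/2\,.
\]
Therefore $\langle(D-\xi I)y_0,u\rangle\geq\|u\|^2/2$. Apply Eq. \eqref{eq gal} to $v=H_\ell(0,u)$. The first block contributes nothing, so the contributions of the other two cancel:
\[
\delta\,\|u\|^2/2\ \leq\ \delta\,\langle(D-\xi I)y_0,u\rangle\ \leq\ (M+1)\,\|y_-\|\,\|v_-\|\ \leq\ Ce_\ell\,\|y_-\|\,\|u\|\,.
\]
Thus $\|y_-\|\geq c\,\delta/e_\ell$. In both cases the claim follows from Eq. \eqref{eq min}.

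\smallskip\noindent\textbf{The upper bound for $\cV_q$.} We may assume that $\eps$ is smaller than any given constant, since $d(\cV_q)\leq1$. Apply the min-max principle to the images under $H_0$ of $\cX_i$, for $i\leq j$, and of $\R^j\times\cZ$. This gives
\begin{equation}\label{eq ritzval}
\hla_i\geq\la_i-C\eps^2\quad(i\leq j)\qquad\text{and}\qquad\hla_h\geq a-C\eps^2\geq1+\gamma/2\,.
\end{equation}
By Lemma \ref{lem trace}, the sine of the largest angle between the $j$-dimensional spaces $\cV'$ and $\cX_j$ is at most $C\eps$. Hence $\|(I-P_{\cV_q})P_{\cX_j}\|_2\leq C\eps$, and the first $j$ Ritz vectors satisfy $\|y_-\|\leq C\eps$. By Eq. \eqref{eq AM}, it remains to bound $\|y_-\|$ for a Ritz pair $(\hla_i,y)$ with $j<i\leq h$.

For such a pair, $\|aI+\delta D-\hla_iI\|_2\leq\delta+C\eps^2$. Given $0\leq\ell\leq s-1$, let $z=P_{\cE_\ell}y_0$ and apply Eq. \eqref{eq gal} to $v=y-H_\ell(y_+,z)$. As $v_+=0$ and $\hla_i\geq1+\gamma/2$, we get
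\[
\frac\gamma2\,\|y_-\|^2\ \leq\ Ce_\ell\,\|y_-\|+(\delta+C\eps^2)\,\|y_0-z\|\,.
\]
If $\ell=s-1$, then $z=y_0$. Otherwise $\|y_0-z\|\leq C\|y_-\|/e_{\ell+1}$ by Lemma \ref{lem cost}. Hence
\begin{equation}\label{eq up}
\|y_-\|\leq C\Big(e_\ell+\frac{\delta+\eps^2}{e_{\ell+1}}\Big)\,,
\end{equation}
where the second term is absent if $\ell=s-1$.

If $t\geq s$, Eq. \eqref{eq up} with $\ell=s-1$ is the desired bound. If $t\leq1$, take $\ell=0$ and note that $(\delta+\eps^2)\delta/\eps\leq2\eps$. If $1<t<s$, let $\ell=\lfloor t\rfloor$, so that $\delta\leq e_\ell\leq1$ and $\eps^2\leq\delta$. Using Eq. \eqref{eq up} with the indices $\ell$ and $\ell-1$, we obtain
\[
\|y_-\|\leq C(e_\ell+\delta^2/e_\ell)\leq2C\,e_\ell\qquad\text{and}\qquad\|y_-\|\leq C(\delta e_\ell+\delta/e_\ell)\leq2C\,\delta/e_\ell\,.
\]
By Eq. \eqref{eq min}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{teo fixed}}\label{sec proof fixed}

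The upper bound needs an interpolation estimate for arbitrary nodes. We follow Kressner and Shao \cite[Section 3]{KS} in expanding Gaussian determinants over partitions of the nodes and comparing their second moments. Their theorem requires all gaps of order $r$ to be positive. Here only the distances to one node are controlled, and an exchange step based on Lagrange interpolation makes up for this.

\begin{lem}\label{lem interp}
Let $I$ be a set of fewer than $rs$ indices, and let $u\notin I$. For $i\in I\cup\{u\}$, let $\la_i\in[-M,M]$ and let $w_i\in\R^r$ be independent standard Gaussian vectors. Let $0<\tau\leq1$, and assume that $|\la_i-\la_u|<\tau$ for at most $r-1$ indices $i\in I$. Given $0<\beta'<1$, with probability at least $1-\beta'$ there is an $\R^r$-valued polynomial $g$ of degree at most $s-1$ such that
\[
w_u^Tg(\la_u)=1\,,\qquad w_i^Tg(\la_i)=0\quad(i\in I)\,,
\]
and whose coefficient vector has norm at most $C\tau^{-(s-1)}$. Here $C$ depends only on $r,s,M,\beta'$.
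\end{lem}
\begin{proof}
If more than $r$ indices of $I$ share a node, we keep only $r$ of them. Almost surely their conditions force $g$ to vanish at that node, so the discarded conditions hold too.

Let $v(x)=(1,x,\ldots,x^{s-1})$ and $z_i=w_i\otimes v(\la_i)$. For $J\subset I\cup\{u\}$ let $\vol(J)=\|\bigwedge_{i\in J}z_i\|$, with $\vol(\emptyset)=1$. The conditions on $g$ prescribe the inner products of its coefficient vector with the $z_i$. If $\vol(I\cup\{u\})>0$, the smallest solution has norm
\begin{equation}\label{eq ratio}
\frac1{\dist(z_u\,,\,\mathrm{span}\{z_i:i\in I\})}=\frac{\vol(I)}{\vol(I\cup\{u\})}\,.
\end{equation}

\noindent\textbf{Second moments.} Let $\Delta(J)$ be the product of $|\la_i-\la_l|$ over the unordered pairs in $J$. Let $\Delta_r(J)$ be the maximum of $\Delta(J_1)\cdots\Delta(J_r)$ over the partitions of $J$ into $r$ possibly empty classes of size at most $s$. Sorting the nodes and assigning them cyclically to the classes shows that $\Delta_r(I)>0$.

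Expand each $w_i$ in the canonical basis. The resulting monomials in the entries of the $w_i$ are orthonormal, so
\[
\E\,\vol(J)^2=\sum_{J=J_1\sqcup\ldots\sqcup J_r}\ \prod_{l=1}^r\Big\|\bigwedge_{i\in J_l}v(\la_i)\Big\|^2\,.
\]
The $l$-th wedge product vanishes if $|J_l|>s$. Otherwise, one of its coordinates is the Vandermonde determinant $\pm\Delta(J_l)$. The other coordinates are alternating polynomials in the nodes, so they equal this determinant times polynomials that are bounded on $[-M,M]^{|J_l|}$. Hence
\begin{equation}\label{eq moment}
\Delta_r(J)^2\leq\E\,\vol(J)^2\leq C\,\Delta_r(J)^2\,.
\end{equation}

\noindent\textbf{The exchange step.} We claim that
\begin{equation}\label{eq exch}
\Delta_r(I\cup\{u\})\geq s^{-1}(\tau/4)^{s-1}\,\Delta_r(I)\,.
\end{equation}
Take an optimal partition of $I$. By hypothesis some class, say $J_1$, has all its nodes at distance at least $\tau$ from $\la_u$. If $|J_1|<s$, adding $u$ to it multiplies the product by at least $\tau^{s-1}$, and we are done.

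If $|J_1|=s$, then another class, say $J_2$, has at most $s-1$ elements, because $|I|<rs$. Let $\pi(x)=\prod_{i\in J_2}(x-\la_i)$. By Chebyshev's bound for monic polynomials, there is $x$ with $|x-\la_u|\leq\tau$ and $|\pi(x)|\geq(\tau/2)^{s-1}$. The $s$ nodes of $J_1$ are distinct; let $L_l$, $l\in J_1$, be their Lagrange polynomials. Since $|x-\la_i|\leq2|\la_u-\la_i|$ for $i\in J_1$, we have $|L_l(x)|\leq2^{s-1}|L_l(\la_u)|$. From $\pi(x)=\sum_{l\in J_1}L_l(x)\pi(\la_l)$ we obtain an index $l\in J_1$ with
\[
|L_l(\la_u)|\,|\pi(\la_l)|\geq s^{-1}(\tau/4)^{s-1}\,.
\]
Move $l$ to $J_2$ and put $u$ in its place. This multiplies $\Delta(J_1)$ by $|L_l(\la_u)|$ and $\Delta(J_2)$ by $|\pi(\la_l)|$, which proves Eq. \eqref{eq exch}.

\smallskip\noindent\textbf{Conclusion.} Let $B$ be a linear map from $\R^r$ to a Euclidean space, and let $w$ be standard Gaussian. Projecting $w$ onto a leading right singular vector of $B$ shows that $\|Bw\|<\eta\|B\|_F$ has probability at most $\eta\sqrt r$.

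Now $\bigwedge_{i\in J}z_i$ is obtained from a deterministic tensor of Euclidean norm $(\E\,\vol(J)^2)^{1/2}$ by contracting with the independent vectors $w_i$, one at a time. Applying the previous bound conditionally at each contraction, we get
\[
\vol(J)\geq\eta^{|J|}\,(\E\,\vol(J)^2)^{1/2}
\]
except with probability $|J|\eta\sqrt r$. Use this for $J=I\cup\{u\}$ and $\eta=\beta'/(2rs\sqrt r)$. By Markov's inequality, $\vol(I)^2\leq(2/\beta')\,\E\,\vol(I)^2$ except with probability $\beta'/2$. The lemma now follows from Eqs. \eqref{eq ratio}, \eqref{eq moment} and \eqref{eq exch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo fixed}]
1. We may assume that $\eps_q\leq1$ and $q\geq k$, since otherwise $\eps_q\geq1/T_k(a)$ and the bounds are trivial. Let $\tau=\eps_q^{2/(2s-1)}$. For $j<u\leq h$ put
\[
I_u=\{i:\ j<i\leq h\,,\ i\neq u\}\ \cup\ \{i:\ h<i\leq k\,,\ \la_i\leq\la_u-\tau\}\,.
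\]
Then $|I_u|<m\leq rs$, and at most $h-j-1\leq r-1$ indices $i\in I_u$ satisfy $|\la_i-\la_u|<\tau$. Lemma \ref{lem interp} with $\beta'=\beta/(2h)$ provides polynomials $g_u$. With probability at least $1-\beta$, all of them exist and $\Omega$ holds.

Let $\psi(x)=\prod_{j<i\leq k}(x-\la_i)$, $\chi(x)=\prod_{i\leq j}(x-\la_i)$ and $\phi_u=T_{q-k}/T_{q-k}(\la_u)$. Define vectors of $\cK_q$ by
\[
y^u=\Big[\frac{\phi_u\,\psi}{\psi(\la_u)}\,b_u\Big]\quad(u\leq j)\,,\qquad y^u=\Big[\frac{\phi_u\,\chi}{\chi(\la_u)}\,g_u\Big]\quad(j<u\leq h)\,.
\]
Their first $h$ entries form the identity matrix, and $y^u(i)=0$ whenever $i\leq k$ and $\la_i\leq\la_u-\tau$. The two denominators have modulus at least $\gamma^m$ and $\gamma^j$, and $|\phi_u|\leq(2a)^k/T_q(a)$ on $[-1,1]$. Therefore
\[
\loss_\tau(y^u)\leq(M+1)\,\|y^u_-\|^2\leq C\,\eps_q^2\,\tau^{-2(s-1)}=C\tau\,.
\]
Lemmas \ref{lem test} and \ref{lem trace} give $d(\cV_q)^2\leq C\tau$, which is the second bound.

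For the first bound, note that $\|y^u-x_u\|\leq C\eps_q$ for $u\leq j$. For $j<u\leq h$ replace $y^u$ by $[\phi_ub_u]$, whose last block has norm at most $C\eps_q$. Then apply item 2 of Lemma \ref{lem test}.

\smallskip
2. We use Theorem \ref{teo saw} with $Q=q$, $\xi_i=1-i/m$ and $\delta=\eps_q^{2/(2s-1)}$. Since $n\leq T_q(a)$, we have $\eps_q\leq T_q(a)^{-1/2}$. So $\delta$ is exponentially small in $q$, and the hypotheses hold for $q\geq C$. Here $t=s-\frac12$ and $f_s(t)=\frac12$, which gives $d(\cV)\geq c\sqrt\delta$.

\smallskip
3. We argue in the same way with $\delta=\eps_q^{1/s}$. Let $q_0\leq q$ be the first step with $\eps_{q_0}\leq1$. At the steps $q_0,\ldots,q$ we have $0\leq t\leq s$. Hence $f_s(t)\leq1$, and every Ritz space satisfies $d(\cV)\geq c\,\delta$. A Ritz space from an earlier step is contained in $\cK_{q_0}$, so it satisfies $d(\cV)\geq d(\cK_{q_0})\geq c\,\eps_{q_0}\geq c/(2a)$.
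\end{proof}

\subsection{Proof of Theorem \ref{teo large}}\label{sec proof large}

By adjusting the constants in Eq. \eqref{eq hyp}, we may assume that $\delta\leq\min\{\gamma/4,1/e\}$, that $q$ exceeds any given constant, and that
\begin{equation}\label{eq small}
n\rho^q\leq\delta/n\leq\delta/q^3\qquad\text{and}\qquad\delta/q^2\leq\omega^2\,.
\end{equation}
Note also that $1/a\leq\rho$. We work on the event $\Omega$. In both parts of the proof we use the vectors $y^u=[(x/\la_u)^q\,b_u]$ for $u\leq j$. For every $\tau\geq0$ they satisfy
\begin{equation}\label{eq top}
\loss_\tau(y^u)\leq(M+1)\,\|y^u-x_u\|^2\leq Cn\rho^{2q}\leq C\delta/q^3\,.
\end{equation}

\begin{proof}[Proof of item 1]
For $j<u\leq h$, the last block of $[(x/\la_u)^qb_u]$ has norm at most $C\sqrt n\,\rho^q$. The bound for $d(\cK_q)$ thus follows from Eq. \eqref{eq top} and item 2 of Lemma \ref{lem test}.

For $\cV_q$, let $P=\lceil C_1\log(1/\delta)\rceil$, where the constant $C_1$ is so large that $(M+2)(1+3\gamma/4)^{1-P}\leq\delta$. Put
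\[
N=\Big\lfloor\frac q{2P}\Big\rfloor\,,\qquad\tau=\delta\,\Big(\frac{2\log_2k}N\Big)^2\,.
\]
By Eq. \eqref{eq hyp}, we have $\tau\leq\delta$ and $\tau\leq C\omega^2$. Given $j<u\leq h$, let $\la'=\la_u-\tau\geq1+3\gamma/4$ and
\[
S(x)=\frac{x-\la'+\delta}\delta\,\Big(\frac x{\la'}\Big)^{P-1}\,.
\]
Then $|S|\leq1$ on $[-1,1]\cup[\la'-\delta,\la']$, and this set contains every eigenvalue that is at most $\la'$. Also $S(\la_u)\geq1+\tau/\delta$. For $0\leq x\leq1$ we have $T_N(1+x)\geq\frac12(1+\sqrt x)^N\geq\frac12\,2^{N\sqrt x}$. Hence $T_N(S(\la_u))\geq k^2/2$. The vector
\[
y^u=\Big[\Big(\frac x{\la_u}\Big)^{\lfloor q/2\rfloor}\,\frac{T_N(S(x))}{T_N(S(\la_u))}\;b_u\Big]
\]
belongs to $\cK_q$. Estimating the indices in the cluster and the indices $i>k$ separately, we get
\[
\loss_\tau(y^u)\leq C\,\delta\,k\cdot k^{-4}+Cn\rho^q\leq C\omega^2\,,
\]
by Eq. \eqref{eq small} and $k\geq q^3$. The first $h$ entries of $y^1,\ldots,y^h$ form the identity matrix. So Eq. \eqref{eq top} and Lemmas \ref{lem test} and \ref{lem trace} give $d(\cV_q)\leq C\omega$.
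\end{proof}

For the lower bound we place a simple eigenvalue $\nu$ at distance of order $\omega^2$ above the rest of the cluster. We then tune the lower spectrum so that $\nu$ can be isolated at step $q$, but only at the price of a component of order $\omega$ outside $\cX_k$. The construction uses Fekete points and Bernstein's lemma (see \cite{Ra}). The latter states that a polynomial of degree at most $q$ with modulus at most $1$ on $[-1,1]$ has modulus at most $|\zeta|^q\leq(2|x|+1)^q$ at $x=(\zeta+\zeta^{-1})/2$, for $|\zeta|\geq1$.

\begin{proof}[Proof of item 2]
\textbf{The nodes.} Let $J=[a,a+\delta/2]$. Let $\nu_0,\ldots,\nu_q\in[-1,1]\cup J$ maximize $\prod_{i<l}|\nu_i-\nu_l|$. By maximality, their Lagrange polynomials satisfy $|L_i|\leq1$ on $[-1,1]\cup J$.

At least one node lies in $J$. Otherwise $T_q(a)=\sum_iL_i(a)T_q(\nu_i)\leq q+1$, which is false for large $q$. At least two nodes lie in $[-1,1]$. Otherwise, choose $x\in\{-1,1\}$ at distance at least $1$ from the node in $[-1,1]$, if there is one. For $\nu_i\in J$ we would get $|L_i(x)|\geq(2\gamma/\delta)^{q-1}/(M+1)>1$.

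Consider the map $x(\zeta)=a+\frac\delta4+\frac\delta8(\zeta+\zeta^{-1})$. On $|\zeta|=1$ it takes values in $J$, so $|L_i(x(\zeta))|\leq1$. On $|\zeta|=1/\delta$ we have $|x(\zeta)|\leq a+1$, so $|L_i(x(\zeta))|\leq(2a+3)^q$ by Bernstein's lemma. Put
\[
\sigma=\frac{\log(1/\delta)\,\log k}{8q\log(2a+3)}\leq1\,,\qquad\tau_0=\frac\delta4(\cosh\sigma-1)\,,\qquad\nu=x(e^\sigma)=a+\frac\delta2+\tau_0\,.
\]
Then $\delta\sigma^2/8\leq\tau_0\leq\delta/4$, so $\tau_0\geq c\,\omega^2$ and $\nu<a+\delta$. Hadamard's three circles theorem gives
\begin{equation}\label{eq lag}
|L_i(\nu)|\leq(2a+3)^{q\sigma/\log(1/\delta)}=k^{1/8}\qquad(0\leq i\leq q)\,.
\end{equation}

\noindent\textbf{The multiplicities and the tuning.} Assign multiplicities $\mu_i$ to the nodes, as evenly as possible, with total $k-j-1$ on $J$ and total $n-k$ on $[-1,1]$. For large $q$, all of them satisfy $\mu_i\geq k/(2q)\geq q^2/2$. Define
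\[
\Sigma_0=\sum_{\nu_i\in J}\frac{L_i(\nu)^2}{\mu_i}\,,\qquad\Sigma_-=\sum_{\nu_i\in[-1,1]}\frac{L_i(\nu)^2}{\mu_i}\,.
\]
By Eq. \eqref{eq lag}, both sums are at most $2q(q+1)k^{-3/4}\leq4q^{-1/4}\leq1$.

Let $\tau=\eta\,\tau_0<1$, where the constant $0<\eta<1$ will be chosen below. Move one node in $[-1,1]$ continuously towards an adjacent node in $[-1,1]$, updating the Lagrange polynomials. Then $\Sigma_-$ varies continuously and tends to infinity, so we can stop when it equals $1/\tau$. For $\nu_i\in J$, the moving node $x$ enters $L_i(\nu)$ only through the factor $(\nu-x)/(\nu_i-x)$, which stays in $[1,2]$. Keeping the same notation for the final nodes, we have
\begin{equation}\label{eq sigma}
\Sigma_0\leq4\qquad\text{and}\qquad\Sigma_-=1/\tau\,.
\end{equation}

Let $A$ have the eigenvalue $M$ with multiplicity $j$, the simple eigenvalue $\la_{j+1}=\nu$, and the eigenvalues $\nu_i$ with multiplicities $\mu_i$. Then $A\in\cA(n,k,\delta)$. Let $W_{(i)}\in\R^{\mu_i\times r}$ be the block of rows of $W$ that corresponds to $\nu_i$. We have $\E\|\mu_i^{-1}W_{(i)}^TW_{(i)}-I\|_F^2=r(r+1)/\mu_i$. Hence, except with probability $8r(r+1)(q+1)/q^2\leq\beta/2$,
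\begin{equation}\label{eq blocks}
\tfrac12\,\mu_i\|v\|^2\leq\|W_{(i)}v\|^2\leq2\mu_i\|v\|^2\qquad\text{for all }v\in\R^r\,,\ 0\leq i\leq q\,.
\end{equation}
We assume this in addition to $\Omega$.

\smallskip\noindent\textbf{The eigenvalue $\nu$ is resolved.} Let $g$ be the scalar polynomial of degree at most $q$ with $g(\nu_i)=0$ for $\nu_i\in J$ and $g(\nu_i)=\tau L_i(\nu)/\mu_i$ for $\nu_i\in[-1,1]$. Then $g(\nu)=\tau\Sigma_-=1$. So the first $k$ entries of $y^{j+1}=[g\,b_{j+1}]$ agree with those of $x_{j+1}$, and Eq. \eqref{eq blocks} gives
\[
\loss_0(y^{j+1})\leq(M+1)\,\|y^{j+1}_-\|^2\leq C\tau^2\,\Sigma_-=C\tau\,.
\]
Since $\tau\geq c\,\eta\,\delta/q^2$, we have $\delta/q^3\leq\tau$ once $q$ is large in terms of $\eta$. By Eq. \eqref{eq top} and Lemma \ref{lem test} with $l=j+1$,
\[
\hla_{j+1}\geq\nu-C_2\,\tau\,,
\]
where $C_2$ does not depend on $\eta$.

\smallskip\noindent\textbf{The component outside $\cX_k$.} The span of the first $j+1$ Ritz vectors lies in $\cV_q$ and contains a unit vector $y=[p]$ with $y_+=0$ and $\deg p\leq q$. It satisfies $\langle Ay,y\rangle\geq\nu-C_2\tau$. Let $y_{(i)}=W_{(i)}p(\nu_i)$ be its block at $\nu_i$. Every node is at most $\nu-\tau_0$, so
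\[
1-y(j+1)^2=\sum_i\|y_{(i)}\|^2\leq C_2\,\tau/\tau_0=C_2\,\eta\,.
\]
On the other hand, $y(j+1)=w_{j+1}^T\sum_iL_i(\nu)\,p(\nu_i)$. By Eq. \eqref{eq blocks}, the Cauchy-Schwarz inequality and Eq. \eqref{eq sigma},
\[
|y(j+1)|\ \leq\ C_3\sum_i\frac{|L_i(\nu)|}{\sqrt{\mu_i}}\,\|y_{(i)}\|\ \leq\ C_3\Big(2\sqrt{C_2\eta}+\frac{\|y_-\|}{\sqrt\tau}\Big)\,,
\]
where $C_3$ does not depend on $\eta$ either. Fix $\eta$ so small that $\sqrt{1-C_2\eta}-2C_3\sqrt{C_2\eta}\geq1/2$. Then Eq. \eqref{eq AM} gives
\[
d(\cV_q)\geq\|y_-\|\geq\frac{\sqrt{\eta\,\tau_0}}{2C_3}\geq c\,\omega\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} Z. Allen-Zhu and Y. Li, LazySVD: even faster SVD decomposition yet without agonizing pain, Advances in Neural Information Processing Systems 29 (2016).

\bibitem{AM} F. Arrieta Zuccalli and P. Massey, $\Lambda$-admissible subspaces of self-adjoint matrices, arXiv:2602.11976 (2026).

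\bibitem{CEMMR} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486 (2025).

\bibitem{JS} Z. Jia and G. W. Stewart, An analysis of the Rayleigh-Ritz method for approximating eigenspaces, Math. Comp. 70 (2001), 637--647.

\bibitem{KS} D. Kressner and N. Shao, Sharp bounds for cluster robustness of randomized small-block Lanczos methods, arXiv:2612.20030 (2026).

\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992), 1094--1122.

\bibitem{LZ} R.-C. Li and L.-H. Zhang, Convergence of the block Lanczos method for eigenvalue clusters, Numer. Math. 131 (2015), 83--113.

\bibitem{MMM} R. A. Meyer, C. Musco and C. Musco, On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation, arXiv:2305.02535 (2023).

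\bibitem{MM} C. Musco and C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, Advances in Neural Information Processing Systems 28 (2015).

\bibitem{Pa} B. N. Parlett, Misconvergence in the Lanczos algorithm, in: Reliable Numerical Computation (M. G. Cox and S. Hammarling, eds.), Oxford University Press, 1990.

\bibitem{Ra} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{Saad} Y. Saad, On the rates of convergence of the Lanczos and the block-Lanczos methods, SIAM J. Numer. Anal. 17 (1980), 687--706.

\bibitem{Sh} N. Shao, A structural bound for cluster robustness of randomized small-block Lanczos, arXiv:2507.10144 (2025).

\bibitem{SV} A. van der Sluis and H. A. van der Vorst, The convergence behavior of Ritz values in the presence of close eigenvalues, Linear Algebra Appl. 88/89 (1987), 651--694.

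\bibitem{Ur} J. C. Urschel, Uniform error estimates for the Lanczos method, arXiv:2003.09362 (2020).

\end{thebibliography}

\end{document}
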